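# The Asymptotically Optimal Welfare of Group Incentive Compatible Diffusion Auctions under Metric Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

In a diffusion auction, buyers recruit further buyers through a social network. Jia, Zhang, Liu and Khoussainov introduced differentially private diffusion mechanisms (DPDMs) and asked for one that no group of buyers can manipulate. We construct such a mechanism and prove that its worst-case welfare is asymptotically optimal on every network.

We consider one item, $n$ risk-neutral buyers with valuations in $[0,1]$, and groups that make no side payments. Privacy is metric: moving one bid by $\Delta$ changes the distribution of the winner by a factor of at most $e^{\epsilon\Delta}$. Among individually rational, group incentive compatible, private mechanisms with non-negative payments, the least worst-case welfare loss is
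$$\frac1e+\Big(1-\frac1e\Big)\min\Big\{1,\frac{\ln n}{\epsilon}\Big\}+o(1)$$
as $n\to\infty$, uniformly in $\epsilon$ and in the network. The term $1/e$ persists however large $\epsilon$ is. It is present even in a classical auction, where group incentive compatibility alone costs nothing and privacy alone costs at most $\ln n/\epsilon$.

## 1 Introduction

A seller on a social platform usually knows only a few of her potential customers. A *diffusion auction* lets these buyers invite their friends, who can invite others in turn [Li et al., 2017]. The rules must make it worthwhile both to bid truthfully and to invite competitors.

Publishing the winner reveals information about the bids. To limit this leakage, Jia et al. [2023] brought *differential privacy* (DP) to diffusion auctions. Their recursive and layered DPDMs are designed to be incentive compatible (IC) and individually rational (IR). The welfare guarantee of the layered mechanism tends to zero as the network gets deeper, and the recursive mechanism is given no welfare guarantee.

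Buyers in a diffusion auction know one another, so joint manipulation is a natural concern. Two buyers can manipulate either DPDM (Example 4.1). Jia et al. close their paper by asking for a DPDM that is *group IC* (GIC). We study this question together with their objective of maximising welfare:

> *How much social welfare can a private diffusion auction guarantee if no group of buyers may gain from a joint misreport?*

One might expect privacy to help, since DP implies approximate resistance to collusion [McSherry and Talwar, 2007]. For exact resistance, it is an obstacle. A ring without side payments cannot manipulate a second-price auction, because only one member can win. In a private auction the winning probabilities move gradually with the bids. A ring can then look for low bids at which the mechanism itself divides the gain among the members.

**Contribution.** We assume one item, valuations in $[0,1]$, risk-neutral buyers and metric $\epsilon$-DP for the winner's identity. We call an IR mechanism *admissible* if its payments are non-negative, as in the model of Jia et al. We also admit IR mechanisms with rewards, provided that expected payments are Lipschitz in the bids and expected revenue is non-negative. Put
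$$\beta=\min\{1,\ln n/\epsilon\},\qquad \alpha=(\ln n)^{-1/3}.$$

1. We design the **sequential DPDM**. It is admissible, $\epsilon$-DP and GIC for valuations and neighbourhoods together. Its welfare guarantee does not depend on the network. See Section 4.
2. For large $n$, we show that every admissible, GIC, $\epsilon$-DP mechanism has a welfare guarantee that some sequential DPDM matches, up to $O(\alpha)$ in the welfare and in the highest valuation. This holds on each network separately. See Section 5.
3. The optimal worst-case loss in this class is therefore $\beta+(1-\beta)/e\pm O(\alpha)$. The lower bound $1/e-O(\alpha)$ holds for all admissible GIC mechanisms with Lipschitz winning probabilities, whatever the Lipschitz constant. See Section 6.

The error $\alpha$ decays slowly, so we also give a bound for small markets. With non-negative payments, the loss exceeds $0.07$ for every $n\ge2$ and every $\epsilon$.

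The results apply to the classical auction, in which all buyers are neighbours of the seller. There the comparison is as follows.

| Requirements on an admissible mechanism | Least worst-case loss |
|---|---|
| GIC | $0$ (second-price auction) |
| IC and $\epsilon$-DP | at most $\beta$ (exponential mechanism) |
| GIC and $\epsilon$-DP | $\beta+(1-\beta)/e\pm O(\alpha)$ (this paper) |

## 2 Related work

**Differentially private mechanisms.** DP is due to Dwork et al. [2006], and its metric form to Chatzikokolakis et al. [2013]. McSherry and Talwar [2007] introduce the exponential mechanism, and Huang and Kannan [2012] make it exactly IC for welfare. Our mechanism stops at the first successful noisy comparison, like the above-threshold algorithm [Dwork and Roth, 2014]. Azize et al. [2026] study prophet inequalities under local DP. Mixing in a strictly truthful component is an idea of Nissim et al. [2012].

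**Diffusion auctions.** Li et al. [2017] introduce the model. Buyers are ordered by distance from the seller in Kawasaki et al. [2020] and Zhang et al. [2026]. The latter give a randomised diffusion mechanism with a depth-independent welfare guarantee, and a variant that resists cartels in a sense defined there. Their mechanism is not private, and its loss approaches $1/2$ on long paths.

**Collusion.** With side payments, collusion-proofness essentially forces posted prices [Goldberg and Hartline, 2005]. We forbid side payments, which makes the requirement much weaker. McAfee and McMillan [1992] observe that a ring without transfers can use the auctioneer as a randomising device.

The closest structural result is that of Satterthwaite and Sonnenschein [1981]. They show that smooth, non-bossy, strategy-proof mechanisms on rich domains are locally serial dictatorships. Lemma 5.3 is an analogue for GIC auctions. The local order can vary with the bids, and most of our work lies in deriving a global welfare bound despite this. Lemma 5.4(a) adapts the global univalence arguments of Gale and Nikaido [1965] and Fujisawa and Kuh [1972]. Unique solvability under local feedback also replaces a fixed causal order in Baumeler and Wolf [2016].

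**Robust pricing.** The constant $1/e$ and the price density that attains it come from minimax-regret pricing for one buyer [Bergemann and Schlag, 2008]. Random thresholds with logarithmic ratios are standard in online search [El-Yaniv et al., 2001]. We show that such limits also bind private GIC auctions, although these see all bids at once.

## 3 Problem formulation

### 3.1 Preliminaries

A seller $s$ offers one item to the buyers $N=\{1,\dots,n\}$. Buyer $i$ has a *profile* $\theta_i=(v_i,r_i)$, where $v_i\in[0,1]$ is her valuation and $r_i\subseteq N$ is her neighbour set. These sets and the seller's neighbour set form a network $G$. The network may be directed or symmetric.

Buyer $i$ reports $\theta_i'=(v_i',r_i')$, with bid $v_i'\in[0,1]$ and $r_i'\subseteq r_i$. She is *reached* if there is a path of reported edges from $s$ to her. A *mechanism* maps the reports to a random outcome and random payments. The outcome is either a winner or "no sale". Unreached buyers are ignored and pay nothing.

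A buyer's utility is her valuation if she wins, minus her payment. We write $u_i(\theta')$ for its expectation. Social welfare is the winner's valuation, or zero if there is no sale.

### 3.2 Privacy and group incentives

As in Jia et al. [2023], the privacy analysis concerns the outcome. Payments are not published.

**Definition 3.1.** A mechanism $M$ is *$\epsilon$-DP* if, whenever two reported global profiles $\theta,\theta'$ differ only in the bid of one buyer $i$, every outcome $o$ satisfies
$$\Pr[M(\theta)=o]\le e^{\epsilon|v_i-v_i'|}\Pr[M(\theta')=o].$$

This implies the definition of Jia et al., which has the factor $e^\epsilon$ for every change of a bid. With the linear score used in their experiments, both their layered DPDM and the exponential mechanism satisfy Definition 3.1. Remark 6.3 explains why the distinction matters.

**Definition 3.2.** A mechanism is

- *IR* if $u_i(\theta)\ge0$ for every global profile $\theta$ and every $i$;
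- *GIC* if, for every $\theta$, every non-empty $C\subseteq N$ and every joint report $\theta_C'$, some $i\in C$ has $u_i(\theta_C',\theta_{-C})\le u_i(\theta)$.

IC is the case $|C|=1$. GIC excludes only deviations that strictly benefit every member, and this weak form is all that our lower bounds use. Our mechanism has a stronger property (Lemma 4.2).

**Definition 3.3.** An IR mechanism is *admissible* if either (i) all payments are non-negative, or (ii) expected payments are Lipschitz functions of the bids and have a non-negative sum.

To measure welfare, fix a network $G$ in which all $n$ buyers can be reached. Let $W(v)$ be the expected welfare under truthful reports when the valuations are $v$. Define the *guarantee* and the *loss* by
$$g(\tau)=\inf\{W(v):\max_i v_i\ge\tau\}\quad(0\le\tau\le1),$$
$$\mathrm{loss}=\sup_v\big(\max_iv_i-W(v)\big)=\sup_\tau\big(\tau-g(\tau)\big).$$
For a probability distribution $\mu$ on $[0,1]$, put
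$$R_\mu(y)=\int_{[0,y]}\rho\,d\mu(\rho),$$
with $R_\mu(y)=0$ for $y<0$. This is the revenue from posting a random price $\rho\sim\mu$ to one buyer of valuation $y$.

Throughout, "large $n$" means that $n$ exceeds an absolute constant.

## 4 Sequential DPDM

We first see how the existing DPDMs can be manipulated.

**Example 4.1.** Let the network consist of the seller and two neighbours, each of valuation $1$. With the linear score, the recursive DPDM is the exponential mechanism on this network. Write $F(y)=1/(1+e^{-y})$. A truthful buyer has utility $\int_0^1F(\epsilon(y-1))\,dy<1/2$. If both bid $0$, each wins with probability $1/2$ and pays nothing. So both gain, for every $\epsilon>0$. In the layered DPDM, all these utilities are multiplied by the probability of the first layer.

The manipulation works because each buyer affects the other. In the *sequential DPDM* $\mathrm{SEQ}_\mu$, influence runs in one direction. Its parameters are $n\ge3$, $\epsilon>0$ and a distribution $\mu$ on $[0,1]$. Put $\ell=\ln n$ and $\kappa=\min\{1,\epsilon\}$.

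**(1) Ordering.** Order the reached buyers by distance from $s$ in the reported network, breaking ties by index. With probability $1-1/\ell$ run Step (2). Otherwise run Step (3).

**(2) Noisy posted prices.** Draw $\rho\sim\mu$ and independent variables $Z_i$ with distribution function $F$. Set
$$P_i=\max\Big\{0,\ \rho+\frac{\ln(n\ell)+Z_i}{\epsilon}\Big\}.$$
The first buyer with $v_i'\ge P_i$ wins and pays $P_i$. If there is none, there is no sale.

**(3) Side lottery.** Choose $i\in N$ uniformly. If she is reached, she wins with probability
$$q_i=\tfrac14\big(1+\kappa v_i'+|r_i'|/n\big),$$
and on winning she pays $\kappa(v_i')^2/(8q_i)$. In all other cases there is no sale.

Only the winner pays, and her payment lies between zero and her bid. Hence $\mathrm{SEQ}_\mu$ is IR and admissible.

**Lemma 4.2.** *$\mathrm{SEQ}_\mu$ is GIC. If all valuations are positive, every joint misreport that changes anyone's utility makes some misreporting buyer strictly worse off.*

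*Proof.* Consider the order under the true profile. If no buyer in this order misreports, the reached buyers and their reports are unchanged, and so are all utilities.

Otherwise let $i$ be the first misreporting buyer, at distance $d$ from $s$. All buyers at distance less than $d$ are truthful. By induction on the distance, the sets of buyers at distances $1,\dots,d$ are unchanged. Thus $i$ is still reached, and she has the same predecessors, all truthful.

In Step (2), neither $P_i$ nor the event that her predecessors all decline is affected by the deviation. Accepting exactly when $v_i\ge P_i$ is optimal, so she gains nothing in this step. Conditional on Step (3), her utility is
$$\frac1{4n}\Big(v_i\Big(1+\frac{|r_i'|}{n}\Big)+\frac\kappa2v_i^2-\frac\kappa2(v_i-v_i')^2\Big).$$
The truthful report maximises this, uniquely if $v_i>0$. ∎

**Lemma 4.3.** *$\mathrm{SEQ}_\mu$ is $\epsilon$-DP.*

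*Proof.* The order does not depend on the bids. Condition on Step (2) and on $\rho$. Buyer $i$ accepts independently with probability
$$a_i=F\big(\epsilon(v_i'-\rho)-\ln(n\ell)\big).$$
The probability of each outcome is a product in which at most one factor, $a_i$ or $1-a_i$, depends on $v_i'$. Both $\ln F$ and $\ln(1-F)$ are $1$-Lipschitz, which gives the required inequality.

In Step (3), condition on the chosen buyer $i$. Since $q_i\in[1/4,3/4]$, both $\ln q_i$ and $\ln(1-q_i)$ are $\kappa$-Lipschitz in her bid. Averaging over these bid-independent choices preserves the inequality. ∎

**Lemma 4.4.** *For large $n$ and every network, $\mathrm{SEQ}_\mu$ has $g(\tau)\ge R_\mu(\tau-\beta-\alpha)-\alpha$ for all $\tau$.*

*Proof.* If $\epsilon<\ell$, then $\beta=1$ and the claim is trivial. Otherwise, for large $n$,
$$\beta^+:=(\ell+2\ln\ell)/\epsilon\le\beta+\alpha\quad\text{and}\quad 3/\ell\le\alpha.$$
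Let $\max_iv_i\ge\tau$, and condition on a value $\rho\le\tau-\beta^+$.

A buyer with $v_i<\rho$ would accept with probability at most $1/(n\ell)$. The highest buyer would decline with probability at most $1-F(\ln\ell)\le1/\ell$. So with probability at least $1-3/\ell$, Step (2) runs and sells to a buyer of valuation at least $\rho$. Hence $W(v)\ge(1-3/\ell)R_\mu(\tau-\beta^+)$. ∎

Together these lemmas give the following.

**Theorem 4.5.** *$\mathrm{SEQ}_\mu$ is IR, GIC and $\epsilon$-DP, and has non-negative payments. For large $n$, on every network, $g(\tau)\ge R_\mu(\tau-\beta-\alpha)-\alpha$ for all $\tau\in[0,1]$.*

## 5 Limits of group IC DPDMs

Fix a network in which all buyers can be reached, and let everyone report her neighbours truthfully. Only deviations in bids are used in this section.

For bids $b\in[0,1]^n$, let $x_i(b)$ be the probability that $i$ wins. Let $U_i(b)$ be her utility when her valuation is $b_i$. Then $W(b)=\sum_ib_ix_i(b)$. If her valuation is $v_i$ instead, her utility at $b$ is
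$$U_i(b)+(v_i-b_i)x_i(b).\tag{1}$$

**Theorem 5.1** (Myerson [1981]; Archer and Tardos [2001]). *In an IC mechanism, $x_i$ is non-decreasing in $b_i$, and*
$$U_i(b)=U_i(0,b_{-i})+\int_0^{b_i}x_i(y,b_{-i})\,dy.\tag{2}$$

If the mechanism is IR and payments are non-negative, then $U_i(0,b_{-i})=0$.

### 5.1 Two colluding buyers

A short argument gives a constant loss. It needs neither large groups nor continuity.

**Proposition 5.2.** *Let $n\ge2$. Consider an IR mechanism with non-negative payments that is GIC for groups of size at most two. Suppose that, for some $\Delta>0$, moving one bid by at most $\Delta$ changes each winning probability by a factor of at most $Q$. If the loss is at most $L\in(0,1)$, then*
$$\frac{(1-\sqrt L)^2}{1+Q}\le L\ln\frac eL .$$
*In particular, the loss exceeds $0.04$ if $Q\le e$. It exceeds $0.07$ if the mechanism is $\epsilon$-DP for some $\epsilon$.*

*Proof.* Give valuation zero to all buyers except $1$ and $2$. Put $t=\sqrt L$ and $q=(1-t)/(1+Q)$. Walk from the bids $(t,0)$ through $(t,t)$ to $(0,t)$, moving one bid by at most $\Delta$ at each step.

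The welfare is always at least $t-L$, so $x_1+x_2\ge1-t$ along the walk. Likewise $x_1\ge1-t$ at the start and $x_2\ge1-t$ at the end. Let $b$ be the last point with $x_1\ge q$. Either $b$ is the end, or the next point has $x_2>Qq$. In both cases $x_2(b)\ge q$. By (1) and IR, two buyers of valuation $1$ who report $b$ each obtain at least $(1-t)q$.

The loss at $(y,1)$ is at least $(1-y)x_1(y,1)$. By (2),
$$U_1(1,1)\le\int_0^1\min\{1,L/(1-y)\}\,dy=L\ln(e/L).$$
The same bound holds for buyer $2$, so GIC gives the inequality.

The inequality fails for $L=0.04$ and $Q\le e$. It also fails for $L=0.07$ and $Q$ close to $1$. Under $\epsilon$-DP we may take $Q=e^{\epsilon\Delta}$ with $\Delta$ arbitrarily small. ∎

### 5.2 Local order and feedback

Call a mechanism *regular* if it is GIC, all $x_i$ and $U_i$ are Lipschitz, $U_i\ge0$, and $\sum_iU_i\le1$.

An admissible GIC mechanism with Lipschitz winning probabilities is regular. Indeed, $U_i$ is Lipschitz by (2) in case (i) of Definition 3.3, and directly in case (ii). Non-negative revenue gives $\sum_iU_i\le W\le1$. Also, $\epsilon$-DP makes each $x_i$ $\epsilon$-Lipschitz in each bid, with $\partial_ix_i\le\epsilon x_i$ wherever the derivative exists.

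**For the rest of Section 5, the mechanism is regular.** We use Rademacher's theorem: Lipschitz maps are differentiable almost everywhere.

**Lemma 5.3.** *Fix $S\subseteq N$ and the bids outside $S$. For almost every $b_S\in(0,1)^S$, all $x_i$ and $U_i$ are differentiable in $b_S$, and $S$ has a linear order such that*
$$\partial_jU_i(b)=\partial_jx_i(b)=0\quad\text{whenever $i$ precedes $j$.}$$

*Proof.* At a point $b$ of differentiability, draw an arc $j\to i$ between distinct members of $S$ if $\partial_jU_i(b)\ne0$. Suppose that there is a directed cycle, and let $C$ be a shortest one. Each $i\in C$ then has exactly one in-neighbour $j(i)$ in $C$.

Define $\xi_{j(i)}=\operatorname{sign}\partial_{j(i)}U_i(b)$ for $i\in C$, and let $\xi$ vanish outside $C$. Let the true valuations be $b$, and let $C$ report $b+\eta\xi$. By (2), $\partial_iU_i=x_i$. By (1), member $i$ obtains
$$U_i(b+\eta\xi)-\eta\xi_ix_i(b+\eta\xi)=U_i(b)+\eta\,|\partial_{j(i)}U_i(b)|+o(\eta).$$
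For small $\eta>0$ every member gains, contrary to GIC. The digraph is therefore acyclic, and a topological order gives the claim for $U$.

It remains to show that, for $i\ne j$, we have $\partial_jx_i=0$ almost everywhere on the set where $\partial_jU_i=0$. By Fubini's theorem, for almost every $b_{S\setminus\{i\}}$ the derivative $\partial_jU_i(0,b_{-i})$ exists, and $\partial_jx_i(y,b_{-i})$ exists for almost every $y$. Dominated convergence in (2) then gives, for every $y$,
$$\varphi(y):=\partial_jU_i(y,b_{-i})=\partial_jU_i(0,b_{-i})+\int_0^y\partial_jx_i(y',b_{-i})\,dy'.$$
Thus $\varphi'=\partial_jx_i$ almost everywhere. The derivative $\varphi'$ vanishes at every non-isolated zero of $\varphi$ at which it exists, and the isolated zeros are countable. A second application of Fubini's theorem completes the proof. ∎

The order in Lemma 5.3 may differ from point to point. To use it globally, we let each bid react to what that buyer receives.

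Give buyer $i$ a *cap* $c_i\in[0,1]$. An *index* for $i$ is a function $f_i(b)$ that is a polynomial in $b_i$, $x_i(b)$ and $U_i(b)$, and is non-decreasing in $b_i$ on $[0,c_i]$ for every $b_{-i}$. We use non-negative multiples of three indices:

- the winning probability $x_i$;
- the truthful utility $U_i$;
- the utility (1) for a valuation $v_i\ge c_i$, whose derivative in $b_i$ is $(v_i-b_i)\partial_ix_i\ge0$ almost everywhere on $[0,c_i]$.

Fix $S$, the bids outside $S$, and a cap and an index for each $i\in S$. For $w\in\mathbb R^S$, let $[w]$ be the bid profile in which each $i\in S$ bids $\min\{c_i,\max\{0,w_i\}\}$. Define
$$\Phi_i(w)=w_i+f_i([w])\qquad(i\in S).$$

**Lemma 5.4.**

*(a) $\Phi$ is a bijection of $\mathbb R^S$, and both $\Phi$ and $\Phi^{-1}$ are Lipschitz.*

*(b) Put $X_i(z)=x_i([\Phi^{-1}(z)])$ and $Y_i(z)=U_i([\Phi^{-1}(z)])$. For every $i\in S$, every $z_{-i}$ and all $y\le y'$,*
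$$0\le Y_i(y',z_{-i})-Y_i(y,z_{-i})\le\int_y^{y'}X_i(t,z_{-i})\,dt.\tag{3}$$
*If the mechanism is $\epsilon$-DP, then also*
$$X_i(y',z_{-i})\le e^{\epsilon(y'-y)}X_i(y,z_{-i}).\tag{4}$$

The proof is in Appendix A. Informally, changing $z_i$ may move all the other bids, but those movements do not feed back to buyer $i$.

Part (a) shows that lowering bids cannot raise the index of every member of a group, even when the indices are not utilities.

**Lemma 5.5.** *Let $v$ be a profile, and let each $f_i$ be an index with cap $v_i$. If $b\le v$ and $b\ne v$, then some $i$ has $b_i<v_i$ and $f_i(b)\le f_i(v)$.*

*Proof.* Suppose not. Let $S=\{i:b_i<v_i\}$, and fix the other bids at $v$. For $i\in S$, multiply $f_i$ by the positive constant $(v_i-b_i)/(f_i(b)-f_i(v))$. The resulting map has $\Phi(b_S)=\Phi(v_S)$, contrary to Lemma 5.4(a). ∎

### 5.3 The welfare bound

We first find one profile at which all but the lowest buyers have very little utility. We then show that the allocation at this profile bounds the entire guarantee $g$.

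**Lemma 5.6.** *Let $\lambda>0$ and $\gamma\in(0,1)$, and suppose that $m:=ne^{-2\lambda}\ge16$. There is a profile $v$ with $\max_iv_i=1$ such that*
$$\sum_{i:\,v_i>\gamma}U_i(v)\le2\Big(\frac1\lambda+e^{-\lambda\gamma}\Big),\qquad U_i(v)\le\frac4m\ \text{ whenever }v_i>0.$$

*Proof.* Apply Lemma 5.4 with $S=N$, all caps equal to $1$, and $f_i=(m/2)U_i$. Let the $z_i$ be independent, each the minimum of $2$ and an exponential variable of rate $\lambda$. Put $w=\Phi^{-1}(z)$ and $v=[w]$, so that
$$z_i=w_i+(m/2)U_i(v).$$
If $v_i>0$, then $0<v_i\le w_i\le z_i\le2$, and hence $U_i(v)\le4/m$.

If $z_i=2$ and $v_i<1$, then $w_i<1$, so $U_i(v)>2/m$. There are fewer than $m/2$ such buyers, since $\sum_iU_i\le1$. The number of buyers with $z_i=2$ is binomial with mean $m$. By Chebyshev's inequality, it is at least $m/2$ with probability at least $1-4/m\ge3/4$. On that event some $v_i$ equals $1$.

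Finally, $v_i>\gamma$ implies $z_i>\gamma$. By (3),
$$U_i(v)\mathbf 1[v_i>\gamma]\le Y_i(0,z_{-i})\mathbf 1[z_i>\gamma]+\int_0^{z_i}X_i(y,z_{-i})\,dy.$$
By independence and (3), the first term on the right has expectation at most $e^{-\lambda\gamma}\mathbf E[Y_i(z)]$. The second has expectation
$$\mathbf E\int_0^2e^{-\lambda y}X_i(y,z_{-i})\,dy\le\frac1\lambda\mathbf E[X_i(z)].$$
Both $\sum_iX_i$ and $\sum_iY_i$ are at most $1$. By Markov's inequality, the stated bound on the sum holds with probability at least $1/2$. This event intersects the previous one. ∎

**Lemma 5.7.** *Let $v$ be a profile, let $0<\gamma<a$, and suppose that $H=\{i:v_i>a\}$ is non-empty. Put $t=a-\gamma$ and let $0\le h\le1-t$. If the mechanism is $\epsilon$-DP, then*
$$g(t+h)\le\sum_{i\notin H}v_ix_i(v)+\frac1\gamma\sum_{i\in H}U_i(v)+\frac{e^{\epsilon h}}\gamma\max_{i\in H}U_i(v).$$
*For $h=0$, this holds without the privacy assumption.*

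*Proof.* Choose caps and indices as follows.

- For $i\notin H$, let $c_i=v_i$ and $f_i(b)=x_i(b)$.
- For $i\in H$, let $c_i=t$ and $f_i(b)=U_i(b)+(v_i-b_i)x_i(b)$.

Fix $K>0$. Apply Lemma 5.4 with $S=N$ and the indices $Kf_i$. Put $z_i=1+Kf_i(v)$, $w=\Phi^{-1}(z)$ and $b=[w]$. Then
$$K\big(f_i(b)-f_i(v)\big)=1-w_i.\tag{5}$$

*Some buyer in $H$ bids $t$.* If $b_i<c_i$, then $w_i<1$, and (5) gives $f_i(b)>f_i(v)$. Suppose that every $i\in H$ had $b_i<t$. Then every buyer with $b_i<v_i$ would be below her cap, and so would have $f_i(b)>f_i(v)$. Each $f_i$ is also an index with cap $v_i$, and $b\le v$ with $b\ne v$. This contradicts Lemma 5.5. Hence $b_k=t$ for some $k\in H$.

*Positive bidders have bounded allocations.* If $b_i>0$, then $w_i>0$, and (5) gives $f_i(b)\le f_i(v)+1/K$. For $i\in H$ we have $f_i(b)\ge\gamma x_i(b)$ and $f_i(v)=U_i(v)$. So every positive bidder satisfies
$$x_i(b)\le\begin{cases}x_i(v)+1/K,&i\notin H,\\ (U_i(v)+1/K)/\gamma,&i\in H.\end{cases}\tag{6}$$
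This includes $k$, since $t>0$.

*Raising the bid of $k$.* Replace the index of $k$ by zero and her cap by $1$. Keep all other indices, caps and coordinates $z_i$. In the new system, $k$ bids $z_k$ whenever $z_k\in[0,1]$.

At $z_k=t$, the unique solution is $w$ with its $k$th coordinate replaced by $t$. The bids are therefore again $b$. Let $b'$ be the bids at $z_k=t+h$. By (4),
$$x_k(b')\le e^{\epsilon h}x_k(b)\le e^{\epsilon h}(U_k(v)+1/K)/\gamma.$$
If $h=0$, then $b'=b$ and (4) is not needed.

Every $i\ne k$ still satisfies (5) at the new solution. So (6) holds at $b'$ for the positive bidders other than $k$. Zero bidders contribute nothing to $W(b')$. Since $b'_k=t+h$, we have
$$g(t+h)\le W(b')=\sum_ib_i'x_i(b').$$
Insert the bounds above, using $b_i'\le v_i$ for $i\notin H$ and $b_i'\le1$ for $i\in H$. Letting $K\to\infty$ proves the claim. ∎

**Theorem 5.8.** *Let $n$ be large, and fix any network in which all buyers can be reached. For every admissible, GIC, $\epsilon$-DP mechanism, there is a distribution $\mu$ on $[0,1]$ such that*
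$$g(\tau)\le R_\mu(\tau-\beta+4\alpha)+5\alpha\qquad\text{for all }\tau\in[0,1].$$
*If $\epsilon$-DP is replaced by Lipschitz continuity of the winning probabilities, the same holds with $\beta=0$.*

*Proof.* Put $\ell=\ln n$, $\gamma=\alpha$ and $\lambda=\alpha^{-2}=\alpha\ell$. For large $n$ we have $3\alpha<1$ and $m=e^{\ell-2\lambda}\ge16$. Take $v$ from Lemma 5.6. Let $\mu$ be the distribution of the realised welfare at $v$, so that
$$R_\mu(y)=\sum_{i:\,v_i\le y}v_ix_i(v).$$

Given $\tau$, put $a=\max\{\tau-\beta+4\alpha,\,2\alpha\}$. We claim that $g(\tau)\le R_\mu(a)+3\alpha$. If $a\ge1$, this follows from $g(\tau)\le W(v)=R_\mu(a)$.

If $a<1$, apply Lemma 5.7 with $t=a-\alpha$ and $h=\min\{(1-3\alpha)\beta,\,1-t\}$. The set $H$ is non-empty because $\max_iv_i=1$. Also $t+h\ge\tau$ and $\epsilon h\le(1-3\alpha)\ell=\ell-3\lambda$. Since $g$ is non-decreasing,
$$g(\tau)\le R_\mu(a)+\frac2\alpha\big(\alpha^2+e^{-1/\alpha}\big)+\frac{4e^{-\lambda}}\alpha\le R_\mu(a)+3\alpha$$
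for large $n$.

The theorem follows from the claim and $R_\mu(2\alpha)\le2\alpha$. With $\beta=0$ we have $h=0$, so privacy is not used. ∎

## 6 Optimal social welfare

Theorems 4.5 and 5.8 reduce the design problem to choosing a random price for one buyer. By Fubini's theorem, for $0<a\le T$,
$$\frac{R_\mu(T)}T+\int_a^T\frac{R_\mu(y)}{y^2}\,dy=\int_{[0,T]}\frac{\rho}{\max\{\rho,a\}}\,d\mu(\rho)\le1.\tag{7}$$

**Theorem 6.1.** *Let $n$ be large and $\epsilon>0$, and fix any network in which all buyers can be reached. Every admissible, GIC, $\epsilon$-DP mechanism has*
$$\mathrm{loss}\ge\beta+\frac{1-\beta}e-9\alpha.$$
*For a distribution $\mu$ depending only on $\beta$, the mechanism $\mathrm{SEQ}_\mu$ has*
$$\mathrm{loss}\le\beta+\frac{1-\beta}e+2\alpha.$$
*Every admissible GIC mechanism with Lipschitz winning probabilities has loss at least $1/e-9\alpha$.*

*Proof.* Put $T=1-\beta$. For a mechanism with loss $L$, put $D=L-\beta+9\alpha$, and take $\mu$ from Theorem 5.8.

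For $y\in[0,T]$, let $\tau=y+\beta-4\alpha$. If $\tau\ge0$, then $\tau-L\le g(\tau)\le R_\mu(y)+5\alpha$, so
$$R_\mu(y)\ge y-D.$$
If $\tau<0$, this still holds, because $y-D=\tau-L-5\alpha<0$.

When $T=0$, taking $y=0$ gives $D\ge0$. When $T>0$, inequality (7) with $a=T/e$ gives $2-eD/T\le1$. In both cases $D\ge T/e$, which is the first bound. The same argument with $\beta=0$ gives the last statement.

For the upper bound, let $\mu$ have density $1/\rho$ on $[T/e,T]$. If $T=0$, take the point mass at zero. Then $R_\mu(y)\ge y-T/e$ for all $y\le T$. Theorem 4.5 gives $g(\tau)\ge\tau-\beta-T/e-2\alpha$. ∎

The same reduction determines the best multiplicative guarantee when privacy is weak.

**Corollary 6.2.** *Fix $B>1$, and let $n\to\infty$ with $\epsilon/\ln n\to\infty$. Among admissible, GIC, $\epsilon$-DP mechanisms, the best fraction of the highest valuation that can be guaranteed whenever that valuation is at least $1/B$ tends to $1/(1+\ln B)$. The convergence is uniform over networks.*

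*Proof.* Here $\alpha,\beta\to0$. If a fraction $c\le1$ is guaranteed, then $g(\tau)\ge c\tau$ on $[1/B,1]$. Theorem 5.8 gives $R_\mu(y)\ge cy-9\alpha$ on $[a,T]$, where $a=1/B+4\alpha$ and $T=1-\beta$. By (7),
$$c\,(1+\ln(T/a))\le1+9\alpha/a.$$

Conversely, put $a=1/B-\beta-\alpha$ and $c=1/(1+\ln(1/a))$. Let $\mu$ have mass $c$ at $a$ and density $c/\rho$ on $(a,1]$. Then $R_\mu(y)=cy$ on $[a,1]$. Theorem 4.5 gives $g(\tau)\ge c\tau-o(1)$ on $[1/B,1]$. ∎

**Remark 6.3.** The lower bound needs some control over small changes in bids. In a classical auction, run the second-price auction with probability $1-\eta$, and otherwise give the item free to a uniformly random buyer. This mechanism is GIC and has loss at most $\eta$. Any change of one bid alters the winning probabilities by a factor of at most $n/\eta$. It therefore satisfies the coarser definition of Jia et al. with $\epsilon=\ln(n/\eta)$. However, an arbitrarily small change of a bid can move a winning probability from $\eta/n$ to more than $1-\eta$. So the lower bound of Theorem 6.1 does not extend to that definition, although the upper bound does.

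## 7 Conclusion and future work

The sequential DPDM answers the question of Jia et al. on group incentives. For one item and metric DP, its worst-case welfare is asymptotically optimal among admissible GIC mechanisms. The limiting optimum is the same on every network, so diffusion adds no further loss once privacy and GIC are both required.

Three questions remain open.

1. Does the bound $1/e$ hold when only pairs of buyers can collude?
2. Does it hold, for fixed $Q$ and large $n$, under the weaker privacy condition of Proposition 5.2, which permits jumps?
3. What is the corresponding trade-off for several items?

## Appendix A. Proof of Lemma 5.4

The map $\Phi$ is Lipschitz, since each index is a polynomial in bounded Lipschitz functions.

**Triangular derivatives.** Outside finitely many hyperplanes, $\mathbb R^S$ splits into open cells according to whether $w_i<0$, $0<w_i<c_i$ or $w_i>c_i$. In a cell, call $i$ *free* in the middle case and *clamped* otherwise. Clamped bids are constant on the cell.

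Apply Lemma 5.3 to the free buyers, and list the clamped buyers after them. At almost every $w$ in the cell, this gives an order in which the derivatives of $[w]_i$, $x_i([w])$ and $U_i([w])$ with respect to $w_j$ vanish whenever $i$ precedes $j$. In this order $D\Phi(w)$ is lower triangular. Its diagonal entries are at least $1$, because each index is non-decreasing in its own bid.

**Part (a).** Label $S$ as $\{1,\dots,p\}$, independently of these local orders. Define
$$\Phi^k(w)=(\Phi_1(w),\dots,\Phi_k(w),w_{k+1},\dots,w_p).$$
At almost every $w$, the matrix $D\Phi^k$ is triangular in the local order. Hence
$$\det D\Phi^k=\prod_{i\le k}\partial_i\Phi_i.$$

We show by induction that $\Phi^k$ is a bi-Lipschitz bijection. This holds for the identity $\Phi^0$. Given the claim for $k-1$, the map $\Psi=\Phi^k\circ(\Phi^{k-1})^{-1}$ is Lipschitz and changes only coordinate $k$. Bi-Lipschitz maps preserve null sets, so the chain rule applies almost everywhere. At corresponding points it gives
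$$\partial_k\Psi_k=\det D\Psi=\frac{\det D\Phi^k}{\det D\Phi^{k-1}}=\partial_k\Phi_k\ge1.$$

By Fubini's theorem, $\Psi_k$ increases at rate at least $1$ along almost every line in direction $k$. By continuity, it does so along every such line. Thus $\Psi$ is a bijection. If $\Lambda$ is a Lipschitz constant of $\Psi_k$, then
$$|y_k-y_k'|\le|\Psi_k(y)-\Psi_k(y')|+\Lambda\|y_{-k}-y'_{-k}\|,$$
so $\Psi^{-1}$ is Lipschitz. This completes the induction, and $\Phi^p=\Phi$.

**Part (b).** By (a), $X_i$ and $Y_i$ are Lipschitz. Let $\psi(w)$ denote either $x_i([w])$ or $U_i([w])$. For almost every $z$, with $w=\Phi^{-1}(z)$,
$$\frac{\partial(\psi\circ\Phi^{-1})}{\partial z_i}(z)=\sum_j\partial_j\psi(w)\,\big(D\Phi(w)^{-1}\big)_{ji}.$$
The first factor vanishes if $j$ follows $i$ in the local order. The second vanishes if $j$ precedes $i$, since the inverse matrix is also lower triangular. Only $j=i$ remains, so the sum equals $\partial_i\psi(w)/\partial_i\Phi_i(w)$.

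The denominator is at least $1$. If $i$ is clamped, the numerator is zero. If $i$ is free, the numerator is $x_i$ when $\psi$ is the utility. When $\psi$ is the winning probability, it is $\partial_ix_i$, which lies in $[0,\epsilon x_i]$ under $\epsilon$-DP. Therefore, almost everywhere,
$$0\le\partial_iY_i\le X_i,\qquad\text{and under $\epsilon$-DP,}\qquad\partial_iX_i\le\epsilon X_i.$$
Integration gives (3) and (4) for almost every $z_{-i}$. Continuity of $X_i$ and $Y_i$ extends them to every $z_{-i}$. ∎
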